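# High-Breakdown Regression Requires Nearly Exponential Time under Learning with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** All known equivariant regression estimators that withstand a constant fraction of outliers, on every design in general position, take time exponential in the number $p$ of covariates. We show that, up to a logarithm in the exponent, no estimator avoids this cost. If Learning with Errors (LWE) is exponentially hard, then for every $\varepsilon>0$, every regression and scale equivariant estimator with breakdown point above $\varepsilon$ on samples of size $n=\Theta(p)$ needs time $2^{\Omega(p/\log p)}$. Time $2^{O(p)}$ suffices. Under the analogous assumption for larger moduli, a bound of $2^{p^{1-o(1)}}$ holds for $\varepsilon=p^{-o(1)}$ and samples as large as $2^{p^{o(1)}}$. Both bounds extend to affine equivariant scatter estimators with a quantitative bound on their bias.

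## 1 Introduction

A single corrupted response can move the least squares fit arbitrarily far. The *breakdown point* [3] measures how much better another estimator does. It is the smallest fraction of the observations whose replacement can make the estimate unbounded. A constant estimator never breaks down, so the notion is applied to *equivariant* estimators. For a design $X\in\mathbb Q^{n\times p}$ and responses $y\in\mathbb Q^n$, these satisfy

$$T(X,y+Xv)=T(X,y)+v,\qquad T(X,cy)=c\,T(X,y)\tag{1}$$

for all $v\in\mathbb Q^p$ and all rational $c>0$.

The repeated median [22], least median of squares (LMS), and least trimmed squares (LTS) [18] are equivariant, and their breakdown points approach $1/2$. Their guarantees ask only that $X$ be in *general position*, meaning that any $p$ rows are linearly independent. The minimum covariance determinant (MCD) [19] plays the same role for scatter.

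These estimators are expensive, so in practice one fits many subsets of $p$ observations and keeps the best fit [6, 21]. It is enough to split the sample into groups of $2p$ to $4p$ points and try every $p$-subset of each group, since some group is at least half clean (compare [20]). This preserves the breakdown point and takes time $2^{O(p)}$. Polynomial-time methods such as [11] tolerate a constant fraction of outliers only under further assumptions on the design. Four decades after the first high-breakdown regression estimators, the question remains:

> must every equivariant estimator with a constant breakdown point take time exponential in $p$?

Several lower bounds bear on it. Bernholt [1] proved that LMS, LTS, MCD, and other named estimators are NP-hard to compute. The papers [4, 14] give conditional lower bounds for LMS and LTS in fixed dimension. Hardt and Moitra [10] asked whether *any* estimator can be both robust and efficient, and proved that subspace recovery is hard under the Small Set Expansion hypothesis. Bhattiprolu, Guruswami, Lee, and Ren [2] proved that the sparsest vector in a real subspace is hard to approximate. Recently, Kudria and Luo [12] proved randomized NP-hardness of decoding below half the minimum distance.

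These results leave three gaps. Hardness of one objective does not exclude a different estimator. Hardness on degenerate data, such as the 2-sparse points of [10], does not conflict with a guarantee for general position. Finally, a reduction with polynomial blow-up gives only $2^{p^c}$ for some $c>0$, even when it starts from an exponentially hard problem. We address all three with a reduction whose blow-up in dimension is logarithmic.

### 1.1 Contributions

**A Lower Bound for Every Equivariant Estimator.** Fix $\varepsilon>0$ and the ratio $n/p$. We reduce LWE in dimension $d$ to robust regression in dimension $p=O(d\log d)$. Consequently, if LWE is exponentially hard,

> every equivariant estimator with breakdown point above $\varepsilon$ needs time $2^{\Omega(p/\log p)}$

(Corollary 1). This holds when only responses are corrupted, the clean data are noiseless, and the estimate is needed only to within $1/3$ in each coordinate.

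**Large Samples and Scatter.** Neither a much larger sample nor a slowly vanishing breakdown point brings the cost down to $2^{p^{1-\delta}}$ (Corollary 2). Corollary 3 treats scatter.

**Limitations.** The reduction is unconditional, but the time bounds assume hardness of LWE. A factor $\log p$ separates our exponent from the upper bound. The constants are very large, and we have not tried to optimize them.

**Organization.** Section 2 describes the reduction, and Section 3 states its guarantees. All proofs are in the appendix.

### 1.2 Notation

We write $[k]=\{1,\dots,k\}$ and $\log=\log_2$. The number of nonzero entries of $v$ is $\|v\|_0$. The *support* of a subspace is the union of the supports of its elements.

An estimator $T$ has *breakdown point above $\varepsilon$ at size $(n,p)$* if

$$\sup\{\|T(X,y')\| : \|y'-y\|_0\le\varepsilon n\}<\infty$$

for every $y$ and every $X$ in general position whose first column consists of ones. The usual definition also allows rows of $X$ to be replaced, so it implies this one.

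We say that $T$ *runs in time $\tau(p)$* if a randomized algorithm finds each coordinate of $T(X,y)$ to within $1/3$, with overall probability at least $2/3$, in $\tau(p)L^{O(1)}$ steps on inputs of bit length $L$.

Let $q$ be prime. Let $\chi$ be the law of a Gaussian with density proportional to $e^{-\pi x^2/(9d)}$, rounded to the nearest integer. The problem $\mathrm{LWE}(d,q)$ with $m$ samples [17] is to distinguish

$$(B,\;Bs+e \bmod q)\qquad\text{from}\qquad(B,z),$$

where $B\in\mathbb Z_q^{m\times d}$, $s\in\mathbb Z_q^d$, and $z\in\mathbb Z_q^m$ are uniform, $e\sim\chi^m$, and all four are independent. The *advantage* of an algorithm is the difference between its acceptance probabilities in the two cases. We ignore the exponentially small errors that come from sampling with finitely many random bits.

## 2 Reduction

The reduction passes through the following promise problem.

**ExactFit$(n,p,\varepsilon)$.** The input is $(X,y)$, where $X\in\mathbb Q^{n\times p}$ is in general position and its first column consists of ones. We are promised that $y=X\beta+e$, with $\beta\in\{0,1\}^p$, $\beta_1=0$, and $\|e\|_0\le\varepsilon n$. A solver must return $\beta$ with probability at least $2/3$.

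Given $n\ge p$ and $\varepsilon\in(0,1/2)$, set

$$\Lambda=\lceil\ln(8en/p)\rceil,\quad K=\lceil20\Lambda/\varepsilon\rceil,\quad G=2^{38}K^6,\quad Q=2^{31}G^{10},\quad \kappa=100KQ,$$

$$t=2\lfloor p/(4Q)\rfloor,\qquad N=Qt,\qquad m=\lfloor t/(6\log p)\rfloor .$$

Thus $\kappa=O(K^{61})$ and $N\le p/2$. When $\varepsilon$ and $n/p$ are fixed, every parameter in the first line is constant.

Split $[N]$ into $t$ blocks of $Q$ positions. Positions in the first $t/2$ blocks have sign $+1$, and the others have sign $-1$. A *pattern* is a vector in $\{0,1\}^N$ with exactly one 1 in each block.

A *hash* is a tuple $h=(h_1,\dots,h_{20})$ of maps $h_l:[N]\to[Gt/2]$. We call $l$ a layer and $h_l(j)$ the bucket of $j$ in that layer. A hash *balances* a pattern $u$ if, in every layer, the $t/2$ positive positions of $u$ occupy distinct buckets and its $t/2$ negative positions occupy exactly the same buckets.

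**Algorithm 1** (test of a matrix $A\in\{0,\dots,q-1\}^{m\times N}$).

1. Draw a uniform pattern $u$. Then draw a uniform hash $h$ among those that balance $u$.
2. Form a matrix $C$ with one row for each layer $l$ and bucket $z$. Its entry in column $j$ is the sign of $j$ if $h_l(j)=z$, and zero otherwise. Thus $Cu=0$.
3. Compute $b=Au$ over the integers.
4. From $(C,A,b)$, write the rational solutions of $Cv=0$, $Av=b$ as $v=a+P\theta$, where $\theta\in\mathbb Q^{p'}$ lists the free coordinates of $v$.
5. Draw $R\in\mathbb Z^{n\times N}$ with independent entries. Each is uniform in $[4^n]$ with probability $\rho=2\Lambda/(Kt)$, and zero otherwise. Draw $Z\in[4^n]^{n\times(p-p')}$ uniformly.
6. Form $X=[\,Z\;\;RP\,]$ and $y=-Ra$. Divide row $i$ of both by $Z_{i1}$.
7. Run the solver on $(X,y)$. Let $\hat\theta$ be the last $p'$ coordinates of its answer. Accept if $a+P\hat\theta=u$.

If the solver exceeds its time bound, we stop it and reject.

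### 2.1 Implementation and Features

**Sparse Equations.** To sample a layer of $h$, send the positive positions of $u$ to distinct random buckets. Match the negative positions of $u$ to them at random, and place all other positions independently.

The matrix $C$ has two properties that pull in opposite directions. It leaves $2t$ bits of uncertainty about $u$. Yet on any $Kt$ positions, its kernel has dimension at most $KQ$, a bound independent of $t$.

**Dense Equations.** Because of the dimension bound, $m=\Theta(t/\log p)$ random equations with large coefficients remove all remaining sparse kernel vectors. Without $C$ we would need at least $Kt$ dense equations. Each costs about $\log t$ bits in our analysis, while a pattern has only $t\log Q$ bits. That would force $Q=t^{\Omega(K)}$, a polynomial blow-up.

**Mixing.** A row of $R$ usually misses the $t$ positions of $u$, and then it gives a clean observation. It usually meets any fixed set of $Kt$ positions, and this puts $X$ in general position.

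### 2.2 Connection to Lossy Functions

Algorithm 1 knows $u$ and tests whether the solver can find it. If $A$ is uniform, the solver can. If $A$ is built from LWE samples, then $Au$ reveals too little about $u$. This is the lossy function method of Peikert and Waters [16], in the form used for LWE by Goldwasser, Kalai, Peikert, and Vaikuntanathan [7] and by Micciancio and Peikert [13].

Gupte, Vafa, and Vaikuntanathan [8] relate lattice problems to noisy sparse regression. A breakdown point gives no quantitative noise tolerance, so our equations must hold exactly over $\mathbb Q$.

### 2.3 Connection to Even Covers and Generalized Weights

A balanced pattern is a signed version of the even covers of Feige, Kim, and Ofek [5]. Our collision estimates follow the usual union bounds for expander codes [23]. The smallest support of a subspace of given dimension is a generalized Hamming weight [24]. Such weights were used for hardness over the reals in [2], with dense random matrices and tensor products.

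## 3 Hardness Theory

Table 1 compares our bounds with earlier ones.

| Result | Applies to | Hypothesis | Time |
|---|---|---|---|
| [1] | LMS, LTS, MCD, and other named estimators | P ≠ NP | superpolynomial |
| [10] | subspace recovery on degenerate data | Small Set Expansion | superpolynomial |
| Corollary 1 | all equivariant estimators; constant $\varepsilon$ and $n/p$ | Assumption 1 | $2^{\Omega(p/\log p)}$ |
| Corollary 2 | all equivariant estimators; $1/\varepsilon$ and $\log n$ at most $p^{o(1)}$ | Assumption 2 | $2^{p^{1-o(1)}}$ |

*Table 1. Lower bounds for robust estimation. Subset enumeration gives the upper bound $2^{O(p)}$.*

The main theorem, proved in Appendix A, makes no complexity assumption.

**Theorem 1 (LWE Reduces to Exact Fit).** *Let $n\ge p\ge2$, $\varepsilon\in(0,1/2)$, and $d\ge1$. Let $q$ be a prime with*

$$\kappa\log p\;\le\;\log q\;\le\;\frac{p}{\kappa d}.\tag{2}$$

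*Given a solver for* ExactFit$(n,p,\varepsilon)$, *one can solve* $\mathrm{LWE}(d,q)$ *with advantage at least $1/p$ from at most $p$ samples. The algorithm takes $n^{O(1)}$ steps and calls the solver once, on an input of bit length $n^{O(1)}$.*

### 3.1 Constant Breakdown Points

Say that a randomized algorithm *breaks* $\mathrm{LWE}(d,q)$ if it has advantage at least $d^{-2}$ from at most $d^2$ samples.

**Assumption 1 (Exponential Hardness of LWE).** For every $a\ge1$ there is $c>0$ such that no algorithm with running time $2^{cd}$ breaks $\mathrm{LWE}(d,q)$ for all large $d$ and all primes $q\in[d^a,2d^a]$.

This agrees with the best known attacks [9]. By the worst-case reductions of [15, 17], it holds if approximating the length of the shortest lattice vector within any polynomial factor requires quantum time $2^{\Omega(d)}$.

**Corollary 1 (Nearly Exponential Time).** *Suppose Assumption 1 holds. For every $\varepsilon\in(0,1/2)$ and integer $\lambda\ge2$ there is $c'>0$ with the following property. No equivariant estimator that has breakdown point above $\varepsilon$ at size $(\lambda p,p)$ for all large $p$ runs in time $2^{c'p/\log p}$.*

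### 3.2 Large Samples and Small Breakdown Points

When $\log q=d^\gamma$, the best known attacks take time $2^{d^{1-\gamma+o(1)}}$. We need only that the exponent of $d$ tends to 1 as $\gamma\to0$.

**Assumption 2.** For every $\delta\in(0,1)$ and all small enough $\gamma>0$, no algorithm with running time $2^{d^{1-\delta}}$ breaks $\mathrm{LWE}(d,q)$ for all large $d$ and all primes $q$ with $d^\gamma\le\log q\le d^\gamma+1$.

**Corollary 2 (Large Samples).** *Suppose Assumption 2 holds. For every $\delta\in(0,1)$ there is $\gamma'>0$ with the following property. Let $n=n(p)$ be computable in time $n^{O(1)}$, with $p\le n\le2^{p^{\gamma'}}$ for large $p$. No equivariant estimator that has breakdown point above $p^{-\gamma'}$ at size $(n,p)$ for all large $p$ runs in time $2^{p^{1-\delta}}$.*

### 3.3 Scatter

A scatter estimator $V$ maps $n$ points of $\mathbb Q^p$ to a symmetric rational matrix. It is *affine equivariant* if applying $z\mapsto Mz+v$ to the points, with $M$ invertible, changes $V$ to $MVM^\top$. Here general position means that any $p+1$ of the points are affinely independent.

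Call $V$ *$\varepsilon$-stable* if there is a polynomial $f$ such that the following holds. Whenever at most $\varepsilon n$ points are replaced in a sample of bit length $L$ in general position, all eigenvalues of $V$ lie in $[2^{-f(L)},2^{f(L)}]$.

This is a quantitative form of the usual breakdown condition, and the MCD satisfies it. Indeed, below its breakdown point the selected subset contains $p+1$ clean points, which bounds the least eigenvalue from below. Comparison with a clean subset bounds the determinant from above.

**Corollary 3 (Scatter).** *Under the same assumptions and for the same sizes and outlier fractions, the lower bounds of Corollaries 1 and 2 hold for computing any affine equivariant $\varepsilon$-stable scatter estimator exactly.*

## 4 Conclusion

If LWE is exponentially hard, equivariance and a constant breakdown point alone force nearly exponential running time, whatever objective or algorithm is used. Three questions remain open here: removing the logarithm, finding the right dependence of the exponent on $\varepsilon$, and replacing LWE by the Exponential Time Hypothesis.

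## Appendix A. Proof of Theorem 1

**Parameters.** Condition (2) gives $p\ge\kappa^2\log p$ and $d\le p$. In particular, $p$ and $t$ exceed $1000$. Also $t\ge p/(4Q)$ and $m\ge p/(48Q\log p)$. Since $\kappa=100KQ$, it follows that

$$m\ge2KQ,\qquad q^{m/2}\ge2^p,\qquad q^d\le2^{t/2},\qquad p^{3m}\le2^{t/2}.\tag{3}$$

**Lemmas Leading to the Theorem.** We state four lemmas, deduce the theorem, and then prove the lemmas. Throughout, $(u,h)$ is drawn as in Step 1.

**Lemma 1 (Unpredictability).** *Let $f$ be a function on patterns that takes at most $2^t$ values. Then for every function $g$,*

$$\Pr[g(h,f(u))=u]\le2^{-t}.$$

**Lemma 2 (Dimension Bound).** *With probability at least $1-2^{-8}$, every subspace of $\ker C$ whose support has at most $Kt$ positions has dimension at most $KQ$.*

**Lemma 3 (No Sparse Kernel Vectors).** *Fix $C$ satisfying the conclusion of Lemma 2, and let $A$ be uniform. With probability at least $1-2^{-p/2}$, every nonzero rational $v$ with $Cv=0$ and $Av=0$ has $\|v\|_0>Kt$.*

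**Lemma 4 (General Position).** *Fix $u$, $C$, and $A$ satisfying the conclusion of Lemma 3, and write $u=a+P\theta^\ast$. With probability at least $0.89$ over $R$ and $Z$, the pair $(X,y)$ satisfies the promise of* ExactFit$(n,p,\varepsilon)$ *with $\beta=(0,\theta^\ast)$.*

**Proof of the Theorem.** First let $A$ be uniform. By Lemmas 2, 3, and 4, the promise holds with $\beta=(0,\theta^\ast)$ with probability at least $0.88$. So Algorithm 1 accepts with probability at least $0.88\cdot\frac23>0.58$.

Next let $A=BS+E\bmod q$, where $B\in\mathbb Z_q^{m\times d}$ and $S\in\mathbb Z_q^{d\times N}$ are uniform and $E\sim\chi^{m\times N}$. Since $d\le p$, the Gaussian tail bound shows that all entries of $E$ lie in $[-p,p]$, except with probability $2p^2e^{-p/3}$. Fix such $B$, $S$, and $E$. For a pattern $u$, the integer vector $Au$ is determined by three vectors:

- $Su\bmod q$, which takes at most $q^d$ values;
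- $Eu$, whose entries each take at most $2tp+1\le p^2$ values;
- $\lfloor Au/q\rfloor$, whose entries lie in $\{0,\dots,t-1\}$.

By (3), $Au$ takes at most $q^dp^{3m}\le2^t$ values. Steps 4–7 compute $a+P\hat\theta$ from $h$, $Au$, the fixed matrix $A$, and fresh random bits. Fix those bits and apply Lemma 1. The acceptance probability is at most

$$2^{-t}+2p^2e^{-p/3}<0.01.$$

Finally, we interpolate between the two cases. Let $\alpha_j$ be the acceptance probability when the first $j$ columns of $A$ are uniform and each other column is $Bs+e\bmod q$, with a common uniform $B$ and fresh $s$ and $e$. We have shown that $\alpha_N-\alpha_0\ge1/2$.

Given an LWE challenge $(B,z)$ with $m$ samples, draw $j\in[N]$ uniformly. Make the first $j-1$ columns uniform, use $z$ as column $j$, and generate the remaining columns from $B$. Then run Algorithm 1. The advantage is

$$\frac1N\sum_{j=1}^N(\alpha_j-\alpha_{j-1})\ge\frac1{2N}\ge\frac1p .$$

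Since $\log q\le p\le n$, the sampling and the Gaussian elimination take $n^{O(1)}$ bit operations. ∎

**Proofs of the Lemmas.**

*Proof of Lemma 1.* Put $k=t/2$, so that each layer has $Gk$ buckets. A uniform map balances a fixed pattern with probability

$$\binom{Gk}{k}\frac{(k!)^2}{(Gk)^{t}}\;\ge\; G^{k}\,\frac{(k/e)^{t}}{(Gk)^t}\;=\;(e\sqrt G)^{-t}.$$

Let $\mu$ be the uniform law on hashes. There are 20 layers and $Q\ge4e^{20}G^{10}$. Hence every pattern $u_0$ and hash $h_0$ satisfy

$$\Pr[u=u_0,\;h=h_0]\le Q^{-t}(e^{20}G^{10})^t\mu(h_0)\le4^{-t}\mu(h_0).$$

For each $h_0$, at most $2^t$ patterns $u_0$ satisfy $g(h_0,f(u_0))=u_0$. Summing over these patterns and over $h_0$ proves the lemma. ∎

*Proof of Lemma 2.* Fix $u$, and call its $t$ nonzero positions *planted*. The buckets of the other positions are independent and uniform, and they are independent of the planted buckets. For $I\subseteq[N]$, define

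$$\operatorname{col}(I)=\sum_{l=1}^{20}\big(|I|-|h_l(I)|\big).$$

Reveal the buckets of $I$ one at a time, in any order. Then $\operatorname{col}(I)$ counts the *collisions*, that is, the steps that land in a bucket already occupied by $I$. We claim that, with probability at least $1-2^{-8}$, every nonempty $I$ satisfies

$$\operatorname{col}(I)<12|I|\quad\text{if }|I|\le Kt,\tag{4}$$

$$\operatorname{col}(I)<4|I|\quad\text{if }|I|\le t/Q.\tag{5}$$

Write $s=|I|$ and $x=s/t$.

*Proof of (4).* Suppose $I$ has $i$ positions that are not planted. Reveal the planted ones first. A bucket holds at most two of them, so they cause at most $10(s-i)$ collisions. If (4) fails, the remaining $20i$ steps cause at least $2s+10i$ collisions. Each of these steps collides with conditional probability at most $2x/G\le1$. So $I$ violates (4) with probability at most $2^{20s}(2x/G)^{2s+10i}$.

The number of such sets is at most

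$$\frac{t^{s-i}(Qt)^i}{(s-i)!\,i!}\le\binom si Q^i\Big(\frac ex\Big)^s .$$

Sum over $i$, and use $x\le K$ and $Q(2x/G)^{10}=2^{41}x^{10}$. The probability that some set of size $s$ violates (4) is at most

$$\Big[\frac ex\,2^{20}\Big(\frac{2x}G\Big)^2\big(1+2^{41}x^{10}\big)\Big]^s\le\Big[\frac{2^{66}K^{11}}{G^2}\Big]^s\le2^{-10s}.$$

*Proof of (5).* Condition on the buckets of all positive planted positions. These do not collide with one another. Reveal the negative planted positions of $I$ next. Each is uniform among at least $t/2-s$ unmatched buckets, so it collides with probability at most $s/(t/2-s)\le4x$. Each remaining position collides with probability at most $2x/G\le4x$.

There are at most $(eQ/x)^s$ sets of size $s$, and $x\le1/Q$. The probability that one of them violates (5) is therefore at most

$$\Big[\frac{eQ}x\,2^{20}(4x)^4\Big]^s\le\Big[\frac{2^{30}}{Q^2}\Big]^s\le2^{-10s}.$$

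Summing both bounds over $s\ge1$ proves the claim.

*The dimension bound.* Assume (4) and (5). Let $U\ne0$ be a subspace of $\ker C$ with support $I$, where $s=|I|\le Kt$. Every bucket that meets $I$ contains at least two positions of $I$. Otherwise its equation would force a coordinate in $I$ to vanish on all of $U$.

Let $\nu$ be the number of buckets, over all layers, that meet $I$. Let $\nu_2$ be the number that contain exactly two positions of $I$. By (4), $\nu=20s-\operatorname{col}(I)>8s$. Counting incidences gives $20s\ge2\nu_2+3(\nu-\nu_2)$. Therefore

$$\nu_2\ge3\nu-20s>4s.$$

Form a multigraph on $I$ with one edge for each of these $\nu_2$ buckets. A connected component $J$ has at most $\operatorname{col}(J)$ edges. If every component had at most $t/Q$ vertices, (5) would give $\nu_2<4s$. So some component $J$ has more than $t/Q$ vertices.

An edge $\{j,j'\}$ forces $v_j=\pm v_{j'}$ for all $v\in U$. Hence the elements of $U$ that vanish at one chosen position of $J$ vanish on all of $J$. They form a subspace of dimension $\dim U-1$, supported in $I\setminus J$. By induction on the dimension, $s\ge(t/Q)\dim U$. Thus $\dim U\le KQ$. ∎

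*Proof of Lemma 3.* Fix a set $I$ of $Kt$ positions. The integer vectors in $\ker C$ supported in $I$ form a free abelian group of rank at most $KQ$. So they take at most $q^{KQ}$ values modulo $q$.

A nonzero rational vector can be scaled to an integer vector whose entries have greatest common divisor 1. That vector is nonzero modulo $q$. Since $q$ is prime, a fixed vector that is nonzero modulo $q$ satisfies $Av\equiv0$ with probability $q^{-m}$.

A union bound over $I$ and over the residues, together with (3), bounds the failure probability by

$$2^Nq^{KQ-m}\le2^{p/2}q^{-m/2}\le2^{-p/2}.\qquad∎$$

*Proof of Lemma 4.* The entries of $\theta^\ast$ are coordinates of $u$, so $\beta\in\{0,1\}^p$. Since $p'\le N\le p/2$, the matrix $Z$ has at least one column, and $\beta_1=0$. The row scaling in Step 6 makes the first column of $X$ all ones. It affects neither general position nor the set of outliers, so we may work with the unscaled data.

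*Outliers.* We have $y-X\beta=-Ru$. Each entry is nonzero with probability at most $\rho t=2\Lambda/K\le\varepsilon/10$. By Markov's inequality, $\|Ru\|_0\le\varepsilon n$ with probability at least $0.9$.

*Any $p$ rows of $RP$ span $\mathbb Q^{p'}$.* Given a proper subspace of $\mathbb Q^{p'}$, choose $\theta\ne0$ orthogonal to it. By hypothesis, $\|P\theta\|_0>Kt$. A row $R_iP$ lies in the subspace only if $R_iP\theta=0$. This has probability at most

$$\eta:=(1-\rho)^{Kt}+4^{-n}\le2\Big(\frac p{8en}\Big)^2 .$$

Reveal $p$ fixed rows in order. If they fail to span, then the current span is proper at every step, and at least $p/2$ steps fail to enlarge it. This has probability at most $2^p\eta^{p/2}$. A union bound over the at most $(en/p)^p$ sets of rows gives total failure probability at most $(2\sqrt2/8)^p\le2^{-p}$.

*General position.* Condition on the spanning property. Every $p\times p$ minor of $[\,Z\;\;RP\,]$ is then a nonzero polynomial of degree at most $p$ in the entries of $Z$. By the Schwartz–Zippel lemma, it vanishes with probability at most $p\,4^{-n}$. There are at most $2^n$ such minors.

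The total failure probability is at most $0.1+2^{-p}+p\,2^{-n}<0.11$. ∎

### A.1 Proof of Corollary 1

We first recall the classical exact fit argument [21, Chapter 3]. Let $T$ be equivariant with breakdown point above $\varepsilon$, and let $y=X\beta+e$ be an instance of ExactFit. For every positive integer $c$, the vector $ce$ differs from $0$ in at most $\varepsilon n$ entries. So $T(X,ce)=c\,T(X,e)$ stays bounded as $c\to\infty$, which forces $T(X,e)=0$. By (1), $T(X,y)=\beta$. Computing $T$ to within $1/3$ and rounding therefore solves ExactFit.

With $n=\lambda p$, the number $\kappa$ is constant. Put $a=2\kappa$, and let $c$ be given by Assumption 1. For large $d$ and a prime $q\in[d^a,2d^a]$, take

$$p=\lceil\kappa(a+1)\,d\log d\rceil\le d^2 .$$

Then $\kappa\log p\le a\log d\le\log q$ and $\kappa d\log q\le p$, so (2) holds. Moreover, $p/\log p\le2\kappa(a+1)d$.

Put $c'=c/(4\kappa(a+1))$. If $T$ ran in time $2^{c'p/\log p}$, Theorem 1 would break $\mathrm{LWE}(d,q)$ in time $2^{cd/2}d^{O(1)}$. This contradicts Assumption 1. ∎

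### A.2 Proof of Corollary 2

Choose $\gamma\le\delta/4$ for which Assumption 2 holds with $\delta/2$ in place of $\delta$, and put $\gamma'=\gamma/500$. For large $d$, take $p=\lceil d^{1+2\gamma}\rceil\le d^2$ and $\varepsilon=p^{-\gamma'}$. Then $K=O(p^{2\gamma'})$, so

$$\kappa=O(p^{122\gamma'})=O(d^{\gamma/2}).$$

Thus (2) holds for every prime $q$ with $d^\gamma\le\log q\le d^\gamma+1$.

As in A.1, the estimator solves ExactFit. If it ran in time $2^{p^{1-\delta}}$, Theorem 1 would break $\mathrm{LWE}(d,q)$ in time $2^{p^{1-\delta}}n^{O(1)}$. We have $(1+2\gamma)(1-\delta)<1-\delta/2$ and $\log n\le d^{2\gamma'}$. So this time is at most $2^{d^{1-\delta/2}}$ for large $d$, contradicting Assumption 2. ∎

### A.3 Proof of Corollary 3

It suffices to solve ExactFit with one evaluation of $V$ on an input of polynomial bit length. Write the rows of $X$ as $(1,z_i)$, and write $\beta=(0,\beta')$.

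Draw $\xi$ uniformly from $[2^{n+7}]^n$. Since $X$ is in general position, each $(p+1)\times(p+1)$ minor of $[\,X\;\;\xi\,]$ is a nonzero linear form in $\xi$. So with probability at least $1-2^{-7}$, the points $(z_i,\xi_i)\in\mathbb Q^p$ are in general position. Let $L$ be the bit length of this sample, and put $\Gamma=2^{\lceil f(L)\rceil}$ and $\omega=3\Gamma^2$.

The sample $(z_i,\ \xi_i+\omega e_i)$ differs from it in at most $\varepsilon n$ points. Its scatter matrix $V'$ therefore has eigenvalues in $[\Gamma^{-1},\Gamma]$. The shear $(z,w)\mapsto(z,\ w+\omega\langle\beta',z\rangle)$ maps this sample to $(z_i,\ \xi_i+\omega y_i)$, which we can form from the input. Let $V$ be the scatter matrix of the latter sample.

Partition both matrices according to the coordinates $z$ and $w$. Affine equivariance gives

$$V_{zz}=V'_{zz},\qquad V_{zw}=V'_{zw}+\omega V'_{zz}\beta' .$$

Hence

$$\big\|\omega^{-1}V_{zz}^{-1}V_{zw}-\beta'\big\|=\omega^{-1}\big\|(V'_{zz})^{-1}V'_{zw}\big\|\le\Gamma^2/\omega=1/3 .$$

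Rounding recovers $\beta'$. The arguments of A.1 and A.2 now apply to this solver. ∎
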